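# Cascaded Failures in Dynamical Flow Networks: Spare Capacity, Depth and Oversized Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the links of a dynamical flow network have finite density capacity, cascaded failures allow a perturbation smaller than the min-cut capacity $C$ to stop all flow. We ask how large the ratio of $C$ to the inflow $\lambda_0$ must be for the resilience to remain a fixed fraction of $C$. The networks considered are acyclic and initially empty, with one origin-destination pair and at most $d$ junctions on each path. They admit a maximum flow that uses at least a fraction $1/\kappa$ of the capacity of every link. For the distributed policy that routes in proportion to this flow, we prove a lower bound on the resilience that is independent of the size of the network. For fixed $d\ge2$ and large $\kappa$, it shows that a ratio $C/\lambda_0$ of order $(\ln\kappa)^{d-1}$ suffices. We construct networks on which this order is necessary, both for the proportional policy and for every locally responsive policy. For tree-like networks $\kappa$ plays no role. There, the worst case of the best resilience over all distributed policies is exactly $C$ times the probability that a Poisson variable of mean $\ln(C/\lambda_0)$ exceeds $d$.

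## I. Introduction

The usual protection of an infrastructure network against disruptions is to build more capacity than the demand requires. It is not evident that this protects against cascades. The flow displaced by one failure moves to other links and may cause a second failure, so the same unit of flow can destroy capacity many times.

We study this effect in the dynamical flow networks of Como, Savla, Acemoglu, Dahleh and Frazzoli [1], [2], where each node splits its inflow according to the densities on its own outgoing links. If densities are unbounded, suitable *locally responsive* policies force an adversary to remove the whole min-cut capacity $C$ in order to stop the flow [1]. If densities are bounded, full links drop out and failures spill back upstream. A simulation in [2, Section V] shows a network with $C=5.2$ being shut down by a perturbation of magnitude $4$. This suggests the following question. *How large must the spare factor $K=C/\lambda_0$ be for a fixed fraction of the resilience $C$ to survive, and on which features of the network does the answer depend?*

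We show that two features suffice. One is the depth $d$, the largest number of junctions on a path. The other is the imbalance $\kappa$, the largest ratio of a link's capacity to its share of a given maximum flow. For fixed $d\ge2$, and within the class formed by the proportional policy and the locally responsive policies, the worst-case answer has exact order $(\ln\kappa)^{d-1}$. In particular, within this class no fixed spare factor protects all networks of depth two. For tree-like networks we find the sharp bound over all distributed policies, and the required spare factor is $e^{d+O(\sqrt d)}$.

Earlier work on cascades in this setting mainly treats one network at a time. In [3], a backward recursion gives an upper bound on the resilience of a tree-like network. In [4], a recursion of this type is developed for a discrete-time model and shown to be tight under additional conditions. In [5], it is shown that extra capacity can cause a collapse by attracting flow under a given policy, and that lowering capacities can prevent this. The safety margin obtained there is the slack of a single node. If nodes may also hold back their incoming flow, the resilience $C-\lambda_0$ is attainable [6]. For pure routing, we know of no earlier general lower bound that is a fraction of $C$ independent of network size.

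Several ideas are borrowed. Inequality (7) below is a dynamic form of Daniels' criterion for a bundle of threads [7]. The attack behind Theorem 2 follows the most loaded branch, as do lower bounds for online load balancing [8], and its analysis uses a stopping time of Calderón–Zygmund type. Lemma 5 adapts the diffusivity argument of [2] and the $\ell_1$ contraction of [6]. The attack behind Theorem 3 uses the equal-revenue distribution of auction theory (see [9]) and a concentration argument from [10].

Our contributions are: (i) an explicit lower bound on the resilience of proportional routing; (ii) networks on which the resulting spare factor is necessary, up to a constant at fixed depth, for this policy and all locally responsive ones; and (iii) the exact worst case for tree-like networks.

Section II describes the model. Section III states the results for general acyclic networks, and Section IV treats tree-like ones. Section V lists what remains open. The proofs are in Appendices A–C.

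We write $[x]_+=\max\{x,0\}$. The sets of links leaving and entering a node $v$ are $\mathcal E_v^+$ and $\mathcal E_v^-$. For a vector $F$ indexed by links and a set $J$ of links, $F(J)=\sum_{e\in J}F_e$. For a bounded function of time,
$$\langle h\rangle=\limsup_{t\to\infty}\frac1t\int_0^t h(t')\,dt'.$$

## II. Dynamical flow networks with finite densities

We use the model of [2, Section V] and [3].

**Definition 1 (Flow network).** A *flow network* is a finite acyclic directed multigraph with an origin $0$ and a destination $n$, in which every link and node lies on a path from $0$ to $n$. Each link $e$ has a density capacity $\rho_e^{\max}\in(0,\infty)$ and a Lipschitz flow function $\mu_e:[0,\rho_e^{\max}]\to\mathbb R_+$ with $\mu_e(0)=0$. Its *capacity* is $C_e=\max\mu_e>0$. The min-cut capacity of the network is $C$.

This covers both the concave flow functions of [2] and increasing ones as in [3]. A link is *active* until its density reaches $\rho_e^{\max}$, and is *cut* from then on. A node $v\ne n$ *fails* when all its outgoing links are cut. The destination never fails.

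**Definition 2 (Distributed routing policy).** For $v\neq n$, let $\mathcal R_v$ be the set of density vectors $\rho^v$ on $\mathcal E_v^+$ with at least one active link. A *distributed routing policy* $\mathcal G$ assigns to each such $v$ a map $G^v$ from $\mathcal R_v$ to the probability vectors on $\mathcal E_v^+$. We require that $G^v_e=0$ when $e$ is cut, and that $G^v$ is locally Lipschitz for each fixed set of active links.

**Definition 3 (Dynamical flow network).** Given a constant inflow $\lambda_0\in(0,C)$, the density on $e=(v,w)$ obeys
$$\dot\rho_e=u_e-f_e,\qquad \rho_e(0)=0.\tag{1}$$
Here $u_e=\lambda_vG^v_e(\rho^v)$ if $e$ is active, and $f_e=\mu_e(\rho_e)$ if $e$ is active and $w$ has not failed. Otherwise these quantities are zero. For $v\ne0$, $\lambda_v=\sum_{e\in\mathcal E_v^-}f_e$. The *spare factor* is $K=C/\lambda_0$.

The system switches finitely often and has a unique solution. Since densities are bounded, the cumulative flows entering and leaving any set of links differ by a bounded amount. We call this *mass balance*. It gives the dichotomy noted in [3]: the time-averaged throughput is $0$ if the origin fails, and $\lambda_0$ otherwise. In this averaged sense, weak and strong resilience coincide.

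**Definition 4 (Resilience).** A *perturbation* replaces each $\mu_e$ by a Lipschitz function with $0\le\tilde\mu_e\le\mu_e$, and leaves the policy unchanged. Its *magnitude* is $\delta=\sum_e\delta_e$, where $\delta_e=\max(\mu_e-\tilde\mu_e)$. The *resilience* $\gamma(\mathcal G)$ is the infimum magnitude of the perturbations under which the origin fails in finite time.

All perturbations constructed below multiply flow functions by positive constants. The results therefore also hold if perturbations must preserve strict monotonicity or concavity.

**Definition 5 (Locally responsive policy).** A distributed routing policy is *locally responsive* if, for every $v\ne n$:

- (a) $G_i^v$ is nondecreasing in $\rho_e$ whenever $i\ne e$;
- (b) $G^v$ is continuous on $\mathcal R_v$.

This includes the policies of [3], which are the finite-density version of those in [1], [2].

**Definition 6 (Depth, imbalance and proportional policy).** A *junction* is the origin or a node with at least two outgoing links. The *depth* is the largest number of junctions on a path. A *reference flow* is a maximum flow $F$, of value $C$, with $0<F_e\le C_e$ on every link. Its *imbalance* is $\max_eC_e/F_e$. The *proportional policy* $\mathcal G^F$ sets $G_e^v=F_e/F(J)$ for $e\in J$, where $J$ is the set of active links leaving $v$.

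**Remark 1.** The proportional policy is the route choice function of [2, Section V] with sensitivity zero and equilibrium flow $F/K$. With capacities as weights it appears in [4]. It satisfies (a), but in general not (b). Any network acquires a reference flow of imbalance $1$, with $C$ unchanged, if its capacities are lowered to a maximum flow and the unused parts are removed.

## III. Spare capacity and resilience

A simple example shows where logarithms come from.

**Example 1.** Take $k$ parallel links of capacity $1$ under the proportional policy. When $i$ links remain active, each receives $\lambda_0/i$. Lowering the capacity of link $i$ to just below $\min\{1,\lambda_0/i\}$, for every $i$, therefore cuts all the links. For large $k$ and fixed $K$, the magnitude is about $C-\lambda_0(1+\ln K)$. The inflow has destroyed $1+\ln K$ times its own size in capacity.

Our first result says that each further junction costs at most one more logarithmic factor, however the paths split and merge.

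**Theorem 1 (Lower bound on the resilience).** *Consider a flow network of depth at most $d$, with a reference flow $F$ of imbalance at most $\kappa$. For every $a\in[1/K,1)$,*
$$\gamma(\mathcal G^F)\ge(1-a)C+\lambda_0-\lambda_0\Big(1+\ln\frac1a\Big)\big(1+\ln(\kappa K)\big)^{d-1}.\tag{2}$$
*In particular, if $\kappa=1$, then*
$$\gamma(\mathcal G^F)\ge C-\lambda_0(1+\ln K)^d.\tag{3}$$

*Proof.* See Appendix A. ∎

The bound does not involve the number of nodes, their degrees, the density capacities or the shapes of the flow functions. It does deteriorate when links are made larger than the reference flow requires. The next theorem shows that this is a real effect, and that no locally responsive policy avoids it, even one designed for the given network and inflow.

**Theorem 2 (Upper bound on the resilience).** *For every $d\ge2$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $\kappa$, there is a flow network of depth $d$, with a reference flow $F$ of imbalance at most $\kappa$, on which*
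$$K\le c(\ln\kappa)^{d-1}\quad\Longrightarrow\quad\gamma(\mathcal G)\le\varepsilon C$$
*for $\mathcal G=\mathcal G^F$ and for every locally responsive policy $\mathcal G$.*

*Proof.* See Appendix B. ∎

Fix $\alpha\in(0,1)$. Call $K'$ *sufficient* for $(d,\kappa)$ if, for every network of depth at most $d$, every reference flow $F$ of imbalance at most $\kappa$, and every inflow with $K\ge K'$, either $\mathcal G^F$ or some locally responsive policy has resilience at least $\alpha C$. Let $K_\alpha(d,\kappa)$ be the infimum of the sufficient values.

**Corollary 1 (Required spare factor).** *For fixed $d\ge2$ and $\alpha\in(0,1)$,*
$$K_\alpha(d,\kappa)=\Theta\big((\ln\kappa)^{d-1}\big)\qquad(\kappa\to\infty).$$

*Proof.* The lower bound is Theorem 2 with $\varepsilon<\alpha$. For the upper bound, take $a=(1-\alpha)/2$ in (2). It suffices that $K\ge1/a$ and
$$(1+\ln(1/a))(1+\ln\kappa+\ln K)^{d-1}\le aK.$$
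Both hold for all $K\ge c'(1+\ln\kappa)^{d-1}$, with $c'$ depending only on $d$ and $\alpha$. ∎

**Example 2 (Removing capacity).** Given $\varepsilon$, fix $K>1$ with $(1+\ln K)^2\le\varepsilon K$. Theorem 2 gives a network of depth two with this spare factor on which $\mathcal G^F$ and all locally responsive policies have resilience at most $\varepsilon C$. Now scale down its flow functions so that $C_e=F_e$. Neither $C$ nor the policy $\mathcal G^F$ changes, yet by (3) the resilience of $\mathcal G^F$ rises to at least $(1-\varepsilon)C$.

The mechanism differs from that of [5], where a larger link attracts more flow. Here, oversized links let a node survive after most of its successors have failed. Its upstream neighbors receive no warning, and it concentrates its whole inflow on the few successors left.

## IV. Tree-like networks

A network is *tree-like* if every node other than $0$ and $n$ has exactly one incoming link. Such a network always has a reference flow: at each node, split in proportion to the maximum flows that the outgoing branches can carry. Put
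$$P_d(K)=1-\frac1K\sum_{j=0}^d\frac{(\ln K)^j}{j!}.$$
This is the probability that a Poisson variable of mean $\ln K$ exceeds $d$.

**Theorem 3 (Worst-case resilience of tree-like networks).** *Let $d\ge1$ and $K>1$.*

1. *On every tree-like network of depth at most $d$ with spare factor $K$, every reference flow $F$ satisfies $\gamma(\mathcal G^F)\ge P_d(K)\,C$.*
2. *For every $\varepsilon>0$ there is a tree-like network of depth $d$, imbalance $1$ and spare factor $K$ on which every distributed routing policy satisfies $\gamma(\mathcal G)\le(P_d(K)+\varepsilon)\,C$.*

*Proof.* See Appendix C. ∎

For $K=10$, the guaranteed fraction of $C$ is about $0.67$ at depth one, $0.20$ at depth three and $0.03$ at depth five. By the central limit theorem, keeping a fixed fraction requires $\ln K=d+O(\sqrt d)$. Part 1 also shows that the dependence on $\kappa$ in Corollary 1 is due to paths that merge.

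## V. Conclusion

At fixed depth, the spare factor needed against cascades has order $(\ln\kappa)^{d-1}$ within the class formed by the proportional and locally responsive policies. On tree-like networks, the worst-case relative resilience over all distributed policies is a Poisson tail.

Three points remain open. First, Theorem 2 does not cover all distributed policies, and its networks are very large. Second, we have not shown that a locally responsive policy can replace the proportional one in Theorem 1. Third, for $\kappa=1$ and growing depth, Theorem 3 and (3) give only
$$e^{d-O(\sqrt d)}\le K_\alpha(d,1)\le d^{(1+o(1))d}.$$

## Appendix A: Proof of Theorem 1

We bound the largest flow that each link ever receives, and then show that the adversary must pay for the capacity that these peaks do not reach.

Consider $\mathcal G^F$ and a perturbation of magnitude $\delta$ under which the origin fails. Put $s=1/K$ and $F_v=F(\mathcal E_v^+)$, and fix $a\in[s,1)$. Let $\tau>0$ be the first time at which the active links leaving the origin have total reference flow at most $aC$. Let
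$$p_e=\sup_{t<\tau}u_e(t).$$

**Lemma 1 (Peak flows).** *For $t<\tau$ one has $f_e(t)\le p_e$. If $e$ is cut by time $\tau$ and its head has not failed by time $\tau$, then $\max\tilde\mu_e\le p_e$.*

*Proof.* Suppose that $\tilde\mu_e(r)>p_e$. By continuity, the same holds on an interval just below $r$. Before time $\tau$, and as long as the head has not failed, $\dot\rho_e<0$ on that interval. The density starts at zero, so it cannot reach $r$ during this period. Both claims follow. ∎

Define *levels* in topological order. Put $y_0=s$. For $e\in\mathcal E_0^+$, put $y_e=s/a$ if $e$ is active at time $\tau$, and $y_e=p_e/F_e$ otherwise. For $v\ne0,n$, put
$$y_v=\frac1{F_v}\sum_{e\in\mathcal E_v^-}F_ey_e,\qquad y_e=\max\big\{y_v,\min\{\kappa,p_e/F_e\}\big\}\quad(e\in\mathcal E_v^+).\tag{4}$$
Links leaving the origin satisfy $s\le p_e/F_e\le s/a\le1$. Hence
$$s\le y_v\le y_e\le\kappa\qquad(e\in\mathcal E_v^+).\tag{5}$$
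Moreover $\min\{C_e,p_e\}\le F_ey_e$, so Lemma 1 gives
$$\lambda_v(t)\le F_vy_v\qquad(t<\tau).\tag{6}$$
If $v\neq n$ is not a junction, (6) shows that its outgoing link has $y_e=y_v$.

**Lemma 2 (Distribution of the levels).** *For every $v\ne n$ and $\theta>0$,*
$$F(\{e\in\mathcal E_v^+:y_e>\theta\})\le F_v\min\{1,y_v/\theta\}.\tag{7}$$

*Proof.* Let $J$ be the set on the left. We may assume that $\theta>y_v$ and that $J$ is nonempty.

If $v\ne0$, each $e\in J$ satisfies $u_e>\theta F_e$ at some time before $\tau$. Choose one such time for each $e$. At the earliest of them, all links of $J$ are still active. The ratio $u_e/F_e$ is the same on all active links, so $\theta F(J)\le\lambda_v\le F_vy_v$.

If $v=0$ and $J$ contains links cut by time $\tau$, apply the same argument with the times chosen for those links. Otherwise $\theta<s/a$, and $F(J)\le aC\le\lambda_0/\theta$. ∎

**Lemma 3 (Cost of a collapse).** *One has*
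$$\delta+aC-\lambda_0\ge\sum_{e\in\mathcal E_n^-}F_e[1-y_e]_+.\tag{8}$$

*Proof.* Put $z_e=F_e[1-y_e]_+$. For $v\ne0,n$, (5) and convexity give
$$z(\mathcal E_v^+)\le F_v[1-y_v]_+\le z(\mathcal E_v^-).$$
Let $\mathcal U$ consist of the origin and the nodes that have failed by time $\tau$. Summing over the nodes outside $\mathcal U\cup\{n\}$ shows that $z(\mathcal E_n^-)$ is at most the sum of $z_e$ over the links from $\mathcal U$ to its complement.

These links are of two kinds. Those that are active at time $\tau$ leave the origin, and together contribute at most $aC(1-s/a)=aC-\lambda_0$. The others are cut while their heads have not failed. For these, Lemma 1 gives $\max\tilde\mu_e\le F_ey_e$, so $\delta_e\ge[C_e-F_ey_e]_+\ge z_e$. ∎

We now prove the theorem. Put $L=1+\ln(\kappa K)$. Integrating (7) over $0<\theta<\kappa$ gives
$$\sum_{e\in\mathcal E_v^+}F_ey_e\le F_vy_v\Big(1+\ln\frac\kappa{y_v}\Big)\le LF_vy_v.$$
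At the origin it is enough to integrate up to $s/a$, which gives the bound $\lambda_0(1+\ln(1/a))$.

Let $h(v)$ be the largest number of junctions on a path from $v$ to $n$, counting $v$. Give the link $e=(v,w)$ the weight $F_ey_eL^{h(w)}$. At each node other than $0$ and $n$, the outgoing weight is at most the incoming weight. Indeed, $h$ drops by at least one after a junction, and at other nodes neither $h$ nor the level changes. Therefore
$$\sum_{e\in\mathcal E_n^-}F_ey_e\le\lambda_0\big(1+\ln(1/a)\big)L^{d-1}.$$
Since $F(\mathcal E_n^-)=C$, (8) yields (2). Taking $a=1/K$ and $\kappa=1$ yields (3). ∎

## Appendix B: Proof of Theorem 2

We construct the network, reduce the attack to a static process of removing leaves, and show that most removals cost nothing.

### A. The network

Put $p=d-1$ and $\eta=\varepsilon/p$. Let $k$ be an integer, sufficiently large in terms of $p$ and $\eta$. Set $M_{p+1}=k$ and, for $1\le j\le p$,
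$$M_j=M_{j+1}^5,\qquad\beta_j=M_{j+1}^{-2},\qquad s_j=\Big(\frac{128}{\eta^2\ln k}\Big)^j.$$
Also set $M_0=1$, $\beta_0=0$ and $s_0=1$.

Let $\mathcal L$ be the set of leaves of a complete $k$-ary tree of height $M_1+\dots+M_p$, and let $N=|\mathcal L|$. A *block* is the set of leaves below a vertex of this tree. It inherits the height and the children of that vertex. *Band* $0$ consists of the single leaves. Band $1$ consists of the blocks at the next $M_1$ heights, band $2$ of those at the next $M_2$ heights, and so on. Each leaf lies in exactly $M_j$ blocks of band $j$.

The nodes of the network are the origin, the destination and all blocks. The links are as follows.

| Link | $F_e$ | $C_e$ |
|---|---|---|
| origin to each $B$ in band $p$ | $\lvert B\rvert/M_p$ | $\lvert B\rvert/M_p$ |
| $B$ in band $j\ge1$ to each $D\subset B$ in band $j-1$ | $\lvert D\rvert/(M_jM_{j-1})$ | $4\lvert D\rvert/M_{j-1}$ |
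| each leaf to the destination | $1$ | $1$ |

The flow $F$ carries $|B|/M_j$ into and out of each block $B$ of band $j$, and saturates the links leaving the origin. It is thus a reference flow, and $C=N$. The depth is $d$ and the imbalance is $4M_1=4k^{5^p}$. For $B$ in band $j\ge1$, we record two facts.

- **(N1)** The links entering $B$ have total capacity at most $4M_{j+1}|B|/M_j=4\beta_j^2|B|$.
- **(N2)** For $A\subseteq\mathcal L$, the links from $B$ to blocks meeting $A$ have total capacity at least $4|A\cap B|$.

A link leaving band $j$ has $\mu_e(\rho)=\rho/T_j$ and $\rho_e^{\max}=T_jC_e$. We take $T_0=1$, and use the same constant for links leaving the origin. Let $\Lambda$ be the sum of all capacities. For $j\ge1$, choose $T_j$ inductively so that
$$t_j=T_j\min_eC_e/(2\Lambda)$$
exceeds the total density capacity of the links leaving the bands below $j$.

From now on, the policy is $\mathcal G^F$ or locally responsive. Only links into the destination are perturbed.

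### B. Local dynamics

**Lemma 4 (No premature failures).**

1. *If a link is cut before its head fails, then its tail fails at the same time.*
2. *A block does not fail before all its leaves have failed.*

*Proof.* Part 1 is trivial for a link leaving a leaf. Let $e$ be another link, cut at time $t$ before its head fails.

Suppose that the policy is locally responsive and the tail has not failed at $t$. By continuity, $u_e\to0$ as time increases to $t$, whereas $f_e\to C_e$. Thus $\rho_e$ decreases just before $t$, a contradiction.

Under $\mathcal G^F$, the ratio $u_i/C_i$ is the same on all active links $i$ leaving a node. Their relative densities $\rho_i/\rho_i^{\max}$ solve the same scalar equation, except that the outflow term disappears when the head fails. Hence $e$ has the smallest relative density, and all these links are cut by time $t$.

We prove part 2 by induction on the band, band $0$ being trivial. Suppose that $B$ in band $j$ fails at time $t$ while one of its leaves has not failed. The densities on $\mathcal E_B^+$ grow at rate at most $\Lambda$. So $t\ge t_j$, and they are all at least half their maximum on $[t-t_j,t)$.

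At a time in this interval, let $m\ge1$ be the number of leaves of $B$ that have not failed. By induction, the blocks of band $j-1$ containing them have not failed. By part 1, the links from $B$ to these blocks are active. By (N2), they deliver flow at least $2m$. At most $m$ exits through the leaves of $B$. The mass on the links leaving the lower-band blocks inside $B$ thus grows at rate at least $1$ for a time $t_j$. This contradicts the choice of $T_j$. ∎

**Lemma 5 (Local equilibria).** *Let $v$ be a junction, $J\subseteq\mathcal E_v^+$, and $0\le x<\sum_{e\in J}C_e$. There are numbers $w_e(J,x)\in[0,C_e]$, for $e\in J$, with sum $x$ and the following properties.*

1. *If $e\in J'\subseteq J$ and $x'\ge x$, then $w_e(J',x')\ge w_e(J,x)$ whenever both are defined.*
2. *If neither $v$ nor the head of $e\in J$ ever fails, then*
$$\langle[w_e(J,x)-f_e]_+\rangle\le\langle[x-\lambda_v]_+\rangle+\sum_{i\in\mathcal E_v^+\setminus J}\langle u_i\rangle.\tag{9}$$

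*Proof.* Write $G=G^v$. For $\rho,r\in\mathcal R_v$ and $P=\{i:\rho_i<r_i\}$, property (a) gives
$$\sum_{i\in P}G_i(\rho)\ge\sum_{i\in P}G_i(r).\tag{10}$$
To see this, pass from $r$ to $\rho$ in two stages. Lowering the coordinates in $P$ increases no share outside $P$. Raising the other coordinates then decreases no share in $P$.

We seek $r\in\mathcal R_v$ with $r_i=\rho_i^{\max}$ outside $J$ and $\mu_e(r_e)=xG_e(r)$ on $J$. For $\mathcal G^F$, take $\mu_e(r_e)=xF_e/F(J)<C_e$. For a locally responsive policy, consider the set of such $r$ with the equalities relaxed to $\mu_e(r_e)\le xG_e(r)$. It contains the vector that vanishes on $J$. It is compact, because $\sum_J\mu_e(r_e)\le x$ keeps it away from the point where all links are cut. Take an element with the largest coordinate sum. If one of its inequalities were strict, (a) and (b) would allow that coordinate to be raised. So all are equalities.

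Put $w_e(J,x)=\mu_e(r_e)$. For part 1, let $r'$ correspond to $(J',x')$, and let $P=\{i:r_i'<r_i\}\subseteq J'$. By (10), $\sum_P\mu_i(r_i')\ge\sum_P\mu_i(r_i)$. The flow functions are strictly increasing, so $P$ is empty.

For part 2, put $V=\sum_{i\in J}[r_i-\rho_i]_+$ and $P=\{i:\rho_i<r_i\}$. By (10),
$$\sum_{i\in P}u_i\ge\sum_{i\in P\cap J}w_i-[x-\lambda_v]_+.$$
Hence, for almost all times,
$$\dot V\le-\sum_{i\in P\cap J}(w_i-f_i)+[x-\lambda_v]_++\sum_{i\in\mathcal E_v^+\setminus J}u_i.$$
Each term $w_i-f_i$ in the first sum is nonnegative. The link $e$ is never cut, by Lemma 4, so $f_e\ge w_e$ when $e\notin P$. The first sum is therefore at least $[w_e-f_e]_+$. As $V$ is bounded, averaging gives (9). ∎

### C. A static removal process

Put $x_0=2s_pN$. For $A\subseteq\mathcal L$, let $J_v(A)$ be the set of links from $v$ to blocks meeting $A$. Call $A$ *terminal* if $J_0(A)$ has total capacity at most $x_0$.

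We assign loads from the origin downwards. A link $e\in J_0(A)$ has load $C_e$ if $A$ is terminal, and $w_e(J_0(A),x_0)$ otherwise. Links into blocks disjoint from $A$ have load zero. The load $x_B(A)$ of a block is the sum of the loads entering it, and $B$ is *overloaded* if $x_B(A)>|A\cap B|$.

If the current band contains an overloaded block, we stop. Otherwise each junction $B$ of the band that meets $A$ assigns the loads $w_e(J_B(A),x_B(A))$, which are defined by (N2). We call $A$ *$0$-stable* if no band, including band $0$, contains an overloaded block. Applying part 1 of Lemma 5 band by band gives the following monotonicity.

- **(M)** If $A'\subseteq A$ are both $0$-stable, then every link into a block meeting $A'$ has at least as large a load for $A'$ as for $A$.

For a block $R$ of band $j$, let $X(R,A)$ be the sum of $x_B(A)$ over the blocks $B\subseteq R$ of band $j$. This load all reaches the leaves of $R$. For $0$-stable $A$ we therefore have
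$$X(R,A)\le|A\cap R|.\tag{11}$$

Put $\psi_j(y,z)=s_jy+\sqrt{\beta_jyz}$. This function is nondecreasing in both arguments, and superadditive by the Cauchy–Schwarz inequality. For $j\ge1$, call $A$ *$j$-stable* if it is $(j-1)$-stable and
$$X(R,A)\le\psi_j(|A\cap R|,|R|)\quad\text{for every }R\text{ in band }j.\tag{12}$$
By (11), $0$-stable sets satisfy (12) with $j=0$. The empty set is $j$-stable for all $j$.

A *free step* removes from $A$ all leaves of an overloaded block. A *paid step* removes an arbitrary nonempty subset of $A$.

**Lemma 6 (Cheap removals).** *Let $0\le j\le p$. If $A$ is not $j$-stable, there is a nonempty sequence of steps from $A$ in which paid steps account for at most a fraction $j\eta$ of the leaves removed.*

*Proof.* For $j=0$, take one free step. Let $j\ge1$. By induction, we may assume that $A$ is $(j-1)$-stable. Write $\nu(B)=|A\cap B|$, $x_B=x_B(A)$ and $X(B)=X(B,A)$, always for this initial set $A$.

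Among the blocks of band $j$ meeting $A$, choose $R$ to maximize
$$\sigma=X(R)/\psi_j(\nu(R),|R|).$$
Then $\sigma>1$. Together with (11), this gives
$$X(R)\ge s_j\nu(R),\qquad\nu(R)\ge\beta_j|R|.\tag{13}$$

*The sequence of steps.* Call the maximal blocks of band $j-1$ *cells*. We visit $R$ according to the following recursive rules.

- To visit a cell, remove its remaining leaves by a paid step. Then apply the induction hypothesis repeatedly until the current set is $(j-1)$-stable.
- To visit a block $B$ of band $j$, repeat the following while the current set meets $B$. Among the children of $B$ that meet the current set, choose one that maximizes the total load on the links from $B$ to blocks inside that child. *Record* this load and visit the child.

Every choice is made at a $(j-1)$-stable set, and the visit of $R$ removes all of $A\cap R$. The sequences obtained by induction pay for at most a fraction $(j-1)\eta$ of what they remove. It thus suffices to show that the visited cells contain at most $\eta\nu(R)$ leaves of $A$.

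*The recorded load.* Call a visited block of band $j$ *full* if all its $k$ children are visited. At the $i$th choice made by $B$, at most $k-i+1$ children remain. By (M), the load recorded is at least $x_B/(k-i+1)$. A full block therefore records at least $x_B\ln k$ in total.

To bound the recorded load from above, fix a cell $Q\subset R$. Let $A^1\supseteq\dots\supseteq A^m$ be the current sets at the moments when a child containing $Q$ is chosen. These choices are made by distinct blocks, so $m\le M_j$. Put $A^{m+1}=\emptyset$.

Let $D\subseteq Q$ be a block of band $j-1$ meeting $A^1$, and let $i(D)$ be the last index $i$ for which it meets $A^i$. The recorded loads entering $D$ lie on distinct links. By (M), their sum is at most $x_D(A^{i(D)})$. For fixed $i$, the maximal blocks with $i(D)=i$ are disjoint and miss $A^{i+1}$. Applying (12) to them gives
$$\sum_{D:\,i(D)=i}x_D(A^i)\le\psi_{j-1}\big(|Q\cap(A^i\setminus A^{i+1})|,\,|Q|\big).$$
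Sum over $i$ and $Q$. By superadditivity and (13), the total recorded load is at most
$$\psi_{j-1}\big(\nu(R),M_j|R|\big)\le\Big(s_{j-1}+\sqrt{\beta_{j-1}M_j/\beta_j}\Big)\nu(R)\le2s_{j-1}\nu(R).$$
The last step holds for large $k$, since $\beta_{j-1}M_j/\beta_j\le k^{-3}$. Consequently
$$\sum_{B\text{ full}}x_B\le\frac{2s_{j-1}}{\ln k}\,\nu(R).\tag{14}$$

*The leaves in visited cells.* In the rest of the proof, blocks are those of band $j$ that lie in $R$ and meet $A$. Put
$$\xi_B=x_B/\nu(B),\qquad\theta=\eta s_j/8,\qquad b=\eta\beta_j/4.$$
We cover the leaves $\ell\in A$ in visited cells by four classes, each of size at most $\eta\nu(R)/4$.

*Class 1: $\sum_{B\ni\ell}\xi_B<\theta$.* Let $\mathcal S$ be the family of maximal blocks $B$ with $\sum_{B'\supseteq B}\xi_{B'}\ge\theta$. These blocks are disjoint. They contain exactly those leaves of $A\cap R$ for which the sum is at least $\theta$. Let $q\nu(R)$ be the number of such leaves.

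The blocks not contained in a member of $\mathcal S$ have total load at most $\theta\nu(R)$, as one sees by summing their $\xi_B$ leaf by leaf. By the choice of $R$ and (13),
$$X(R)\le\theta\nu(R)+\sum_{B\in\mathcal S}X(B)\le\theta\nu(R)+\sigma\psi_j(q\nu(R),|R|)\le\Big(\frac\eta8+\sqrt q\Big)X(R).$$
Thus $1-q\le2(1-\sqrt q)\le\eta/4$.

*Class 2: the full blocks containing $\ell$ have $\sum\xi_B\ge\theta/2$.* By Markov's inequality and (14), the number of these leaves is at most
$$\frac2\theta\cdot\frac{2s_{j-1}}{\ln k}\,\nu(R)=\frac\eta4\,\nu(R).$$

*Class 3: $\ell$ lies in a block with $\nu(B)<b|B|$.* The maximal such blocks are disjoint. So there are at most $b|R|$ of these leaves, and $b|R|\le\eta\nu(R)/4$ by (13).

*Class 4: all other leaves of $A$ in visited cells.* Every block containing such a leaf is visited. By (N1), it has
$$\xi_B\le4\beta_j^2/b\le16/(\eta k^2).$$
Those that are not full contribute more than $\theta/2$ to the sum of the $\xi_B$. So there are at least $\theta\eta k^2/32$ of them.

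Descend from $R$ to a cell by choosing a visited child uniformly at random at each step. A block that is not full has at most $k-1$ visited children. A cell $Q$ containing a leaf of class 4 is therefore reached with probability at least
$$\frac{|Q|}{|R|}\Big(\frac k{k-1}\Big)^{\theta\eta k^2/32}\ge\frac{|Q|}{|R|}\,e^{\theta\eta k/32}.$$
These probabilities sum to at most one, so such cells have total size at most $e^{-\theta\eta k/32}|R|$. For large $k$ this is at most $b|R|\le\eta\nu(R)/4$, because $\theta$ has order $(\ln k)^{-j}$ while $\ln(1/b)=O(\ln k)$. ∎

### D. The perturbation

A set $A$ that is not terminal cannot be $p$-stable. Indeed, if it is $0$-stable, then for large $k$
$$X(\mathcal L,A)=2s_pN>(s_p+1/k)N\ge\psi_p(|A|,N).$$
Starting from $\mathcal L$, we may therefore apply Lemma 6 repeatedly until the set is terminal. Paid steps remove at most $p\eta N=\varepsilon C$ leaves in total. Truncate the resulting sequence at its first terminal set, and call a leaf *paid* if a paid step removes it.

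Multiply the flow function of the link leaving each paid leaf by a small $\zeta>0$. This perturbation has magnitude at most $\varepsilon C$. Let $\lambda_0>x_0$, and suppose that the origin never fails. Below, the constants in $O(\zeta)$ depend only on the network.

We claim that, for small $\zeta$, every removed leaf is paid or eventually fails. Assume this for the leaves outside the current set $A$. Mass balance gives, for every block $B$,
$$\langle\lambda_B\rangle\le|A\cap B|+\zeta|B|.\tag{15}$$
In particular, every link into a block disjoint from $A$ has $\langle u_e\rangle=O(\zeta)$.

A paid step preserves the claim. Suppose that the next step is free, with overloaded block $B$, and that some leaf of $B$ never fails. By Lemma 4, no block containing $B$ ever fails. Every path from the origin to $B$ passes only through such blocks. Applying (9) along these paths, band by band, gives
$$\langle[x_B(A)-\lambda_B]_+\rangle=O(\zeta).$$
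With (15), this yields $x_B(A)\le|A\cap B|+O(\zeta)$. For small $\zeta$ this contradicts overload. The sequence is finite and does not depend on $\zeta$, so one choice of $\zeta$ works for all steps. This proves the claim.

At the terminal set $A$, the links in $J_0(A)$ have total capacity at most $x_0$. The other links leaving the origin have average inflow $O(\zeta)$. Mass balance gives $\lambda_0\le x_0+O(\zeta)$, which is false for small $\zeta$. Hence the origin fails.

We have shown that $\gamma(\mathcal G)\le\varepsilon C$ whenever
$$K<\frac1{2s_p}=\frac12\Big(\frac{\eta^2\ln k}{128}\Big)^{d-1}.$$
Taking $k=\lfloor(\kappa/4)^{5^{-p}}\rfloor$ proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

Let $U,U_1,U_2,\dots$ be independent and uniform on $(0,1)$. For $s>0$, put
$$g_h(s)=\mathbb E\Big[1-\frac s{U_1\cdots U_h}\Big]_+.$$
Then $g_0(s)=[1-s]_+$ and $g_{h+1}(s)=\mathbb E\,g_h(s/U)$. This recursion is a continuum analogue of the backward propagation in [4]. The function $g_h(s)$ is nonincreasing in both $s$ and $h$. Also,
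$$g_d(1/K)=\Pr(U_1\cdots U_{d+1}>1/K)=P_d(K),$$
because the variables $-\ln U_i$ are the interarrival times of a Poisson process of rate one.

### A. Lower bound

Use the notation of Appendix A with $a=1/K$ and with $\kappa$ the imbalance of $F$. Draw $e\in\mathcal E_v^+$ with probability $F_e/F_v$. By (7), $y_e$ is stochastically dominated by $y_v/U$. At a junction $v$, it follows that
$$\sum_{e=(v,w)}F_e\,g_{h(w)}(y_e)\ge F_v\,\mathbb E\,g_{h(v)-1}(y_v/U)=F_v\,g_{h(v)}(y_v).$$
At any other node $v\ne n$, the first and last expressions are equal.

In a tree-like network, $F_v$ and $y_v$ equal the reference flow and the level of the unique link entering $v$. The inequalities therefore telescope, and (8) gives
$$\delta\ge\sum_{e\in\mathcal E_n^-}F_e\,g_0(y_e)\ge C\,g_d(1/K).$$

### B. Upper bound

Fix $k\ge2$. Let $\mathcal N_0$ be a single link of capacity $1$. Form $\mathcal N_{h+1}$ from $k$ copies of $\mathcal N_h$ with a common destination, by joining a new origin to each of their origins with a link of capacity $k^h$. Any flow functions with these capacities will do. The network $\mathcal N_d$ is tree-like, with depth $d$, imbalance $1$ and $C=k^d$.

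Define a random perturbation $\Pi_h(s)$ of $\mathcal N_h$. For $h=0$, multiply the flow function by $\min\{1,s\}$. To obtain $\Pi_{h+1}(s)$, apply $\Pi_h(s/W_i)$ independently to each copy $i$, where the $W_i$ are independent and uniform on $\{1/k,2/k,\dots,1\}$. Note that
$$\Pr(s/W_i>z)\le s/z\qquad(z>0).\tag{16}$$
Put $\varepsilon_h=(2^{h+1}-1)k^{-1/4}$.

**Lemma 7 (Random attack).** *Fix a distributed policy on $\mathcal N_h$, a number $s>0$, and a deterministic bounded measurable inflow $\lambda(t)\ge0$ with $\langle\lambda\rangle\ge(s+\varepsilon_h)k^h$. Under $\Pi_h(s)$, the probability that the origin never fails is at most $\varepsilon_h$.*

*Proof.* For $h=0$ this is mass balance. Assume the claim for $h$, and consider $\mathcal N_{h+1}$. Put $q=s+2\varepsilon_h$. Say that a copy *survives* if its origin never fails.

First feed copy $i$, in isolation, a deterministic inflow of average $zk^h$, where $z\le1$. Let $\pi$ be its survival probability under $\Pi_h(s/W_i)$. If $z>\varepsilon_h$, the induction hypothesis gives $\pi\le\Pr(s/W_i>z-\varepsilon_h)+\varepsilon_h$. By (16),
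$$z\pi\le q.\tag{17}$$
This also holds trivially if $z\le\varepsilon_h$.

In the whole network, let $f_i$ be the flow entering copy $i$, and put $Z_i=\langle f_i\rangle/k^h\in[0,1]$. Then $Z_i=0$ unless copy $i$ survives. We claim that, for every set $S$ of copies,
$$\mathbb E\prod_{i\in S}Z_i\le q^{|S|}.\tag{18}$$

Condition on the perturbations outside $S$. Replace the copies in $S$ by sinks that never fail. The flows into these sinks are deterministic, with averages $z_ik^h$ and $z_i\le1$. A copy affects the rest of the network only through the failure of its origin. By uniqueness of solutions, all copies in $S$ survive in the true system if and only if each survives in isolation under the corresponding deterministic inflow. These events are independent, and on their intersection $Z_i=z_i$ for all $i\in S$. Thus (17) gives (18).

If the origin of $\mathcal N_{h+1}$ never fails, mass balance gives
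$$\sum_iZ_i\ge k(s+\varepsilon_{h+1})=k(q+k^{-1/4}).$$
This is impossible if $q\ge1$. If $q<1$ and $t>0$, then convexity and (18) give
$$\mathbb E\,e^{t\sum_iZ_i}\le\mathbb E\prod_i\big(1+(e^t-1)Z_i\big)\le\big(1+(e^t-1)q\big)^k\le e^{k(tq+t^2/8)}.$$
The last step is Hoeffding's lemma [11] for a Bernoulli variable of mean $q$. With $t=4k^{-1/4}$, Markov's inequality bounds the probability by $e^{-2\sqrt k}\le\varepsilon_{h+1}$. ∎

For large $k$, apply Lemma 7 to $\mathcal N_d$ with $\lambda_0=C/K$ and $s=1/K-\varepsilon_d>0$. Under any given policy, the origin fails with probability at least $1-\varepsilon_d$. The expected magnitude of $\Pi_d(s)$ is $C\,\mathbb E[1-s/(W_1\cdots W_d)]_+$. Some realization therefore makes the origin fail and has magnitude at most
$$\frac C{1-\varepsilon_d}\,\mathbb E\Big[1-\frac{1/K-\varepsilon_d}{W_1\cdots W_d}\Big]_+.$$
This bound does not depend on the policy. Divided by $C$, it tends to $g_d(1/K)=P_d(K)$ as $k\to\infty$. ∎
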